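# Online Inventory Optimization with Drifting Losses: A Lower Bound for Many Items and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inventory optimization (OIO), stock can be raised at will but is lowered only by demand. If every item can sell out within $L$ rounds, the optimal static regret against adversarial convex losses over $T$ rounds is of order $\sqrt{LT}$. We ask how much of this dependence on $L$ survives when the mean losses drift slowly. We consider $N$ items under one linear capacity constraint, unbiased subgradients bounded in each coordinate, and total sup-norm drift at most $V$.

For $N\ge1400\lceil T/L\rceil^4$, every algorithm has dynamic regret $\Omega(\min\{T,L+\sqrt{LVT}\})$, even with exact feedback and known demand. Conversely, given $T$, $L$ and $V$, we achieve regret
$$\tilde O\big(\sqrt T+L+V^{1/3}T^{2/3}+\sqrt{LVT}\big)$$
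for every $N$, with only logarithmic dependence on $N$ and without smoothness or separability. Capped at $T$, this is the minimax rate in the above range of $N$, up to logarithmic factors. Without drift, the rate is $\tilde\Theta(\sqrt T+L)$ for every $N\ge2$.

## 1 Introduction

A warehouse that has ordered too much must wait for customers to remove the surplus. Hihat et al. (2023) formalized this restriction as OIO, a version of online convex optimization in which each decision must dominate the leftover stock.

*Online Inventory Optimization in Non-Stationary Environment* (Anonymous, n.d.), which we call the source paper, measures the waiting time by the sell-out period $L$. It proves dynamic regret $\tilde O(\sqrt{L(1+P_T)T})$ against comparators of path length $P_T$. It also proves a static lower bound of $\Omega(\sqrt{LT})$.

That lower bound changes the loss by a constant amount during every sell-out period. The example motivating the source paper, a gradual rise in demand, changes the loss by a constant amount over the whole horizon. The variation budget $V$ of Besbes et al. (2015) distinguishes these situations.

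For instance, take $L=\sqrt T$ and $V=1$. Without carryover, the optimal regret is of order $T^{2/3}$. The source paper's guarantee gives $T^{5/6}$. Its lower bound does not apply, because that instance has $V$ of order $T/L$. We therefore ask: *how far can the dependence on the sell-out period be reduced when the losses drift slowly?* With polynomially many items, the answer in this example is $T^{3/4}$.

The difficulty is that carryover restricts learning even when the loss is fixed. While no demand arrives, the points at which subgradients are observed form a coordinatewise nondecreasing sequence. We must determine how much such a sequence can reveal about a nonsmooth convex function.

**Table 1.** Regret under variation budget $V$, with dependence on $N$ and the cap at $T$ omitted. The second row follows the source paper's Table 1. The third is derived in Section 3.2.

| Reference | Setting | Upper bound | Lower bound |
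|---|---|---|---|
| Besbes et al. (2015) | No carryover, $V\ge1$ | $O(V^{1/3}T^{2/3})$ | $\Omega(V^{1/3}T^{2/3})$ |
| Agrawal & Jia (2022) | One item, i.i.d. newsvendor | $\tilde O(\sqrt T+L)$ | |
| Source paper | Convex | $\tilde O(\sqrt{LT}+L^{1/3}V^{1/3}T^{2/3})$ | |
| **This work** | Convex, $V=0$ | $\tilde O(\sqrt T+L)$ | Matching for $N\ge2$ |
| **This work** | Convex | $\tilde O(\sqrt T+L+V^{1/3}T^{2/3}+\sqrt{LVT})$ | Matching for $N\ge1400\lceil T/L\rceil^4$ |

### 1.1 Contributions

**Theorem 1 (Informal).** *Assume a linear capacity constraint, unbiased subgradients bounded in each coordinate, and known $T$, $L$ and $V$. If $N\ge1400\lceil T/L\rceil^4$, the minimax dynamic regret is*
$$\tilde\Theta\Big(\min\big\{T,\ \sqrt T+L+V^{1/3}T^{2/3}+\sqrt{LVT}\big\}\Big).$$
*The upper bound holds for every $N$.*

In our results, tildes hide only powers of $\log N$ and $\log T$.

The first contribution is the lower bound $\sqrt{LVT}$. We construct a convex loss containing hidden chains of complementary items. However many rounds separate two sell-outs, the learner can follow only two further links during them. A change of size $\varepsilon$ in the loss activates a new chain, and then causes excess loss of order $\varepsilon$ for order $1/\varepsilon$ sell-out periods. In particular, carryover can cost polynomially more than the additive $L(1+V)$ that one might expect.

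The second contribution is an algorithm showing that this is the only additional obstruction. It makes use of $L$ successive subgradients while keeping its decisions nondecreasing. As a result, $L$ does not multiply either statistical term in Theorem 1.

## 2 Related Works

**Inventory Management.** Gradient methods with carryover go back to Huh & Rusmevichientong (2009) and, for a shared warehouse, Shi et al. (2016). Later methods for stochastic inventory models use minibatches (Lyu et al., 2024) or mirror descent (Guo et al., 2026). Non-stationary single-item models are studied by Chen et al. (2025) and Amiri et al. (2026).

The closest works are the source paper and Pineci & Xu (2026). The latter treat general convex capacity sets, assuming that all items receive demand simultaneously with probability at least $\mu$. They prove dynamic regret $\tilde O(\sqrt{(1+P_T)T/\mu})$, a static lower bound $\Omega(\sqrt{T/\mu})$, and static bounds in general norms. Both papers allow adversarial losses. In both, the square root of the waiting time multiplies the entire bound for convex losses.

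**Online Convex Optimization.** The variation budget, periodic restarts and the $V^{1/3}T^{2/3}$ lower bound are due to Besbes et al. (2015). Our algorithm evaluates subgradients at running averages, as in Nesterov & Shikhman (2015) and Cutkosky (2019). It also uses exponential weights (Freund & Schapire, 1997). Its potential multiplies squared auxiliary variables by simplex weights, as does the regularizer of Sherman (2017). The new part is a learner that keeps many interleaved running averages ordered.

Splitting a chain into odd and even links is a known device in distributed and finite-sum lower bounds (Arjevani & Shamir, 2015; Woodworth & Srebro, 2016). There, the oracle model separates the two halves. Here they belong to one function, and carryover prevents the learner from alternating between them.

## 3 Problem Setting

Let $\mathcal C=\{y\in\mathbb R_{\ge0}^N:\|y\|_1\le D\}$ and $x_1=0$. In round $t\in[T]$, the learner chooses $y_t\in\mathcal C$ with $y_t\ge x_t$. It then observes a vector $g_t$ and the leftover stock
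$$x_{t+1}=(y_t-d_t)^+,\qquad d_t\in[0,D]^N.$$
Vector inequalities, positive parts, maxima $\vee$ and minima $\wedge$ are coordinatewise. An algorithm may be randomized, and returns a feasible decision after every history.

The mean losses $f_1,\dots,f_T:\mathcal C\to\mathbb R$ are fixed in advance. They are convex and $G$-Lipschitz for $\|\cdot\|_1$. With $\mathcal F_t$ denoting the history up to and including the choice of $y_t$, we assume
$$\|g_t\|_\infty\le G,\qquad \mathbb E[g_t\mid\mathcal F_t]\in\partial f_t(y_t).\tag{1}$$
The demand $d_t$ may depend on $\mathcal F_t$ and on $g_t$.

**Remark 1.** Condition (1) bounds the marginal cost of each item. For newsvendor losses, $G$ is the largest unit holding or shortage cost. The source paper assumes the stronger condition $\|g_t\|_2\le G$. Theorem 2 and Proposition 1 hold under either normalization. Theorem 3 uses the coordinatewise one.

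### 3.1 Environmental Difficulty Indicators

**Definition 1 (Sell-out period).** For $L\in[T]$, the sell-out period is at most $L$ if $\sum_{s=t}^{t+L-1}d_s^i\ge D$ for all $i\in[N]$ and $t\le T-L+1$.

This is the source paper's condition $L_{\max}\le L$. Different items may receive demand at different times.

**Definition 2 (Variation budget).** The losses have variation at most $V$ if
$$\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le GDV,$$
where the norm is the supremum over $\mathcal C$.

### 3.2 Regret

We study the dynamic regret
$$R_T=\mathbb E\sum_{t=1}^T\Big(f_t(y_t)-\min_{u\in\mathcal C}f_t(u)\Big).$$
Let $R_T^*$ be its minimax value over the environments above. For $V=0$, this is static regret. By rescaling, we take $G=D=1$ in all algorithms, lemmas and proofs.

To apply the source paper's bound here, divide the horizon into $J$ nearly equal blocks. In each block, compare with a minimizer of its first loss. This comparator has path length $O(J)$ and total excess loss $O(VT/J)$. Optimizing $\sqrt{LJT}+VT/J$ gives the third row of Table 1.

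## 4 Proposed Algorithms

Set $H=\max\{1,\lceil\log_2L\rceil\}$ and $n=2^H$, so that $L\le n\le2L$. The algorithm alternates between waiting for surplus stock to sell and sweeping upward through $n$ targets $\hat y_{k,1},\dots,\hat y_{k,n}$.

> **Algorithm 1 (Wait and sweep).** The parameters are a window length $B$ and a rate $0<\eta\le1/(1000nH^3)$. Every $B$ rounds, restart the base learner and the following loop.
>
> For $k=1,2,\dots$:
> 1. Set $\underline y_k=0$ if $k=1$, and $\underline y_k=\hat y_{k-1,n}\wedge\hat y_{k,1}$ otherwise.
> 2. **Wait.** For $n$ rounds, play $y_t=x_t\vee\underline y_k$ and ignore $g_t$.
> 3. **Sweep.** For $j=1,\dots,n$, play $\hat y_{k,j}$ and pass the observed vector $g_{k,j}$ to the base learner.

Section 4.1 defines the targets, Section 4.2 states their properties, and Section 4.3 gives the regret bound. Omitted proofs are in the appendix.

### 4.1 The Base Learner

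Add an item $0$ representing unused capacity, with $g^0_{k,j}=0$. A *node* of height $h\in[H]$ is a dyadic interval $I\subseteq[n]$ of length $2^h$. If $v\in\mathbb R^2$ is attached to $I$ and $j\in I$, write $v[j]$ for the first or second coordinate of $v$, according as $j$ lies in the left or right half of $I$. The Euclidean norm on $\mathbb R^2$ is $|\cdot|$.

Define the constants
$$\delta=\frac1H,\qquad \gamma_h=2\eta(1+\delta)^{H-h}\quad(0\le h\le H),\qquad \kappa_h=\frac{\delta}{4\gamma_h},\qquad r=72\eta H^2,$$
$$A=\begin{pmatrix}\delta&-1\\1&\delta\end{pmatrix},\qquad c_h=(h+1)2^hr\begin{pmatrix}-1\\1\end{pmatrix}.$$
Note that $2\eta\le\gamma_h\le6\eta$.

For sweep $k$ and item $i\in\{0,\dots,N\}$, let $Z_k^i=\sum_jg^i_{k,j}$. Let $\zeta^i_{k,I}\in\mathbb R^2$ contain the sums of $g^i_{k,j}$ over the two halves of $I$. Define probability weights
$$w_k^i\propto\exp\Big(-\eta\sum_{k'<k}Z_{k'}^i\Big).$$
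A bar denotes averaging with these weights, as in $\bar Z_k=\sum_iw_k^iZ_k^i$. Set $\bar Z_0=0$.

Each item and node has a state $p^i_{k,I}\in\mathbb R^2$, starting from $p^i_{1,I}=w_1^ic_h$, where $h$ is the height of $I$. Its update is
$$\pi^i_{k,I}=p^i_{k,I}/w_k^i,\qquad q^i_{k,I}=\pi^i_{k,I}-c_h,$$
$$\Delta^i_{k,I}=-\gamma_hA\big(\zeta^i_{k,I}+\kappa_hq^i_{k,I}\big),\qquad p^i_{k+1,I}=p^i_{k,I}+w_k^i\Delta^i_{k,I}.\tag{2}$$
With $\beta_k^i=\frac12\sum_I\kappa_h|\pi^i_{k,I}|^2$, put
$$e_k^i=w_k^i\Big[1-\eta(\beta_k^i-\bar\beta_k)+2\eta(\bar Z_{k-1}-Z_k^i)\Big],\tag{3}$$
$$o^i_{k,j}=\gamma_0w_k^ig^i_{k,j}+\sum_{I\ni j}p^i_{k+1,I}[j],\qquad S^i_{k,j}=w_1^i+\sum_{k'=1}^ke_{k'}^i+o^i_{k,j}.\tag{4}$$
We also use (4) for $k=0$, omitting the first term of $o^i_{0,j}$. The targets are
$$\hat y_{k,j}=\frac{(S^i_{k,j})_{i\in[N]}}{k+2}.$$

Thus each position $j$ keeps its own running average. The common increment $e_k$ uses the total gradient of sweep $k$ in advance. This cancels the variance term of exponential weights, which would otherwise produce $\sqrt{LT}$. The offsets $o_{k,j}$ then remove all dependence on gradients not yet observed. The feedback term in (2) keeps these offsets close to an increasing function of $j$.

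### 4.2 Ordering Property

The next two lemmas hold for every sequence of vectors $g_{k,j}\in[-1,1]^N$.

**Lemma 1.**

1. *$S_{k,j}$ depends only on vectors received before $g_{k,j}$.*
2. *$S_{k,j}\ge0$ and $\|S_{k,j}\|_1\le k+2$ for all $k\ge0$. Hence $\hat y_{k,j}\in\mathcal C$.*
3. *$\|S_{k,j}-S_{k',j'}\|_1\le3$ whenever $|k-k'|\le1$.*
4. *$S_{k,1}\le\dots\le S_{k,n}$ for all $k\ge1$.*

Although the sums are ordered, their increments obey a regret bound of the usual order for $nK$ rounds.

**Lemma 2.** *For every $K\ge1$ and $u\in\mathcal C$,*
$$\sum_{k=1}^K\sum_{j=1}^n\langle g_{k,j},S_{k,j}-S_{k-1,j}-u\rangle\le\frac{\log(N+1)}\eta+12\eta nK.$$

Coordinate $0$ does not contribute to these inner products.

### 4.3 Regret Guarantee

Let $\lambda=\log(N+1)\log(T+2)$ and $\tilde L=\lambda H^3L$.

**Lemma 3.** *Algorithm 1 is feasible. In a window whose losses have variation $v$, its expected regret is $O(\lambda n+\lambda/\eta+\eta B+Bv)$.*

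**Theorem 2.** *Choose*
$$B=\min\Big\{T,\Big\lceil\max\big\{\lambda^{1/3}(T/V)^{2/3},\sqrt{\tilde LT/V}\big\}\Big\rceil\Big\},\qquad \eta=\min\Big\{\sqrt{\lambda/B},\frac1{1000nH^3}\Big\},$$
*with $B=T$ if $V=0$. For every $N\ge1$ and every environment of Section 3, Algorithm 1 satisfies*
$$R_T=O\Big(GD\big(\sqrt{\lambda T}+\tilde L+(\lambda V)^{1/3}T^{2/3}+\sqrt{\tilde LVT}\big)\Big).$$

*Proof.* There are at most $2T/B$ windows, and their variations sum to at most $V$. Lemma 3 gives
$$R_T=O\big(T\sqrt{\lambda/B}+\tilde LT/B+BV\big).$$
Substitute the value of $B$. Rounding adds $O(V)$, which is absorbed when $V\le T$. For $V>T$, use $R_T\le2T$. ∎

## 5 Lower Bound

We now show that the term $\sqrt{LVT}$ cannot be removed.

**Theorem 3.** *Let $1\le L\le T$, $V\ge0$ and $N\ge1400\lceil T/L\rceil^4$. For every algorithm, some environment of Section 3 gives*
$$R_T=\Omega\big(GD\min\{T,\ L+\sqrt{LVT}\}\big).$$
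*This holds even if the demands are known in advance and the learner observes $f_t(y_t)$ and an exact subgradient.*

**Construction.** Let $d_t=\mathbf 1$ when $L$ divides $t$, and $d_t=0$ otherwise. The horizon splits into $Q=\lceil T/L\rceil$ *periods* of $L$ rounds. Decisions are nondecreasing within each period. Set
$$K=\min\{Q,\lceil\sqrt{Q/V}\rceil\},\qquad J=\lceil Q/K\rceil,\qquad m=2K+1,\qquad a=\frac1{2m},\qquad\theta=\frac1{4m^2},$$
with $K=Q$ if $V=0$. Group the periods into $J$ *blocks* of $K$ periods. The last period and block may be incomplete.

Draw distinct items $i(b,j)$, for $b\in[J]$ and $j\in[m]$, uniformly at random. Order their indices lexicographically, and write $y^{b,j}=y^{i(b,j)}$. The *links* of chain $b$ are
$$\phi_{b,1}(y)=(a-y^{b,1}-\theta)^+,\qquad \phi_{b,j}(y)=(y^{b,j-1}-y^{b,j}-\theta)^+\quad(2\le j\le m).$$
The first link calls for stock of the first item. Each later link penalizes stocking an item without its complement.

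Let $s(y)=\sum_iy^i-\frac12$. For a set $\mathcal L$ of link indices, define two branches
$$F^{\rm odd}_{\mathcal L}=\sum_{(b,j)\in\mathcal L,\ j\text{ odd}}\phi_{b,j}-s,\qquad F^{\rm even}_{\mathcal L}=\sum_{(b,j)\in\mathcal L,\ j\text{ even}}\phi_{b,j}+s.$$
Throughout block $b$, the loss is
$$f^{(b)}=\tfrac12\max\{F^{\rm odd}_{\mathcal L_b},F^{\rm even}_{\mathcal L_b}\},\qquad \mathcal L_b=\{(b,1)\}\cup\{(b',j):b'\in[J],\ 2\le j\le m\}.$$
Only a first link changes between blocks. All other links are present from the start, which keeps the variation small.

The oracle returns half the value and half a subgradient of the larger branch, choosing the odd branch at ties. A link whose value is zero contributes the zero subgradient.

**Lemma 4.**

1. *Each $f^{(b)}$ is convex and $1$-Lipschitz for $\|\cdot\|_1$, the oracle satisfies (1), and the total variation is at most $V$.*
2. *For every $\mathcal L$, the difference $F^{\rm even}_{\mathcal L}-F^{\rm odd}_{\mathcal L}$ is coordinatewise nondecreasing.*
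3. *$\min_{\mathcal C}f^{(b)}=0$, whereas $f^{(b)}(y)\ge1/(96K)$ whenever $y^{b,m}\le\theta$.*

By part 2, the oracle switches branches at most once per period. Following a chain requires alternating between the branches, so progress is slow.

**Lemma 5.** *For every algorithm, the following holds with probability at least $1/2$. For all $b$ and $k$, every decision in period $k$ of block $b$ satisfies $y^{b',j}\le\theta$ for all $(b',j)>(b,2k)$.*

*Proof of Theorem 3.* Since $m>2K$, Lemmas 4 and 5 give expected regret at least $T/(192K)$. Some fixed choice of the hidden items attains this bound. Finally,
$$K\le 2T/L\qquad\text{and}\qquad K\le1+\sqrt{2T/(LV)},$$
so $T/K=\Omega(\min\{T,L+\sqrt{LVT}\})$. ∎

The remaining terms need only two items.

**Proposition 1.** *For $N\ge2$, $R_T^*=\Omega\big(GD\min\{T,\sqrt T+L+V^{1/3}T^{2/3}\}\big)$.*

Combining Theorems 2 and 3, Proposition 1 and the trivial bound $R_T\le2GDT$ gives the formal version of Theorem 1.

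**Corollary 1.** *If $N\ge1400\lceil T/L\rceil^4$, then*
$$R_T^*=\tilde\Theta\Big(GD\min\big\{T,\sqrt T+L+V^{1/3}T^{2/3}+\sqrt{LVT}\big\}\Big).$$
*If $V=0$, then $R_T^*=\tilde\Theta(GD(\sqrt T+L))$ for every $N\ge2$.*

## 6 Conclusions and Limitations

With a fixed mean loss, the sell-out period contributes only additively to regret, up to logarithmic factors. This holds even for adversarial demand and nonsmooth, nonseparable losses. With drift and sufficiently many items, carryover also contributes an unavoidable term $\sqrt{LVT}$. It exceeds the statistical term $V^{1/3}T^{2/3}$ exactly when $L>(T/V)^{1/3}$.

The lower bound for this term uses polynomially many items, nonseparable losses and coordinatewise gradient bounds. We have not determined the rate under drift for few items, for separable losses, or under a Euclidean gradient bound. Our algorithm also needs $L$ and $V$ in advance, whereas the source paper's algorithm adapts to its difficulty parameters. Whether our rate is attainable without this knowledge remains open.

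## A Proofs of the Lemmas in Section 4.2

We omit the indices $i,k,I$ when they are fixed, and use a superscript $+$ on a state variable for its value at sweep $k+1$. Put $\xi_k^i=w_{k+1}^i/w_k^i-1$. Since $|Z_k^i|\le n$,
$$|\xi_k^i|\le \exp(2\eta n)-1\le\frac{3}{1000H^3},\qquad\sum_iw_k^i\xi_k^i=0.\tag{5}$$
Update (2) gives
$$(1+\xi)q^+=q+\Delta-\xi c_h.\tag{6}$$
For every $z\in\mathbb R^2$, we have $\langle z,Az\rangle=\delta|z|^2$ and $|Az|^2\le2|z|^2$.

### A.1 Bounds on the State

**Lemma 6.** *At all times, $|q^i_{k,I}|\le r2^h$, $\sum_{I\ni j}|\pi^i_{k,I}|\le0.576$, and $0\le\eta\beta_k^i\le1/90$.*

*Proof.* Initially $q=0$. By (2) and (6),
$$(1+\xi)q^+=\big(\mathrm{Id}-\tfrac\delta4A\big)q-\gamma_hA\zeta-\xi c_h.$$
The squared operator norm of $\mathrm{Id}-\frac\delta4A$ is
$$(1-\delta^2/4)^2+\delta^2/16\le1-3\delta^2/8,$$
so its norm is at most $1-\delta^2/6$. Since $|\zeta|\le\sqrt2\,2^{h-1}$,
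$$|\gamma_hA\zeta|\le6\eta2^h=\frac{\delta^2}{12}r2^h.$$
Also $|c_h|\le(4H-1)r2^h$. If $|q|\le r2^h$, it follows that
$$(1+\xi)|q^+|\le r2^h\Big(1-\frac{\delta^2}{12}+(4H-1)|\xi|\Big)\le r2^h(1-|\xi|),$$
because (5) implies $4H|\xi|\le\delta^2/12$. This proves the first bound by induction.

Consequently $|\pi|\le4Hr2^h$. Summing over heights gives
$$\sum_{I\ni j}|\pi|\le8Hrn=576\eta nH^3\le0.576.$$
There are $n/2^h$ nodes of height $h$, and $\kappa_h\le1/(8\eta H)$. Hence
$$\eta\beta\le nHr^2\sum_{h=1}^H2^h\le10368(\eta n)^2H^5\le1/90.\qquad∎$$

### A.2 Proof of Lemma 1

*Part 1.* Fix all earlier sweeps. By (2)–(4), $S^i_{k,j}$ is an affine function of $g^i_{k,1},\dots,g^i_{k,n}$ and involves no other gradients from sweep $k$.

Take $j'\ge j$. Let $h$ be the height of the smallest node containing both positions, with $h=0$ if $j'=j$. The coefficient of $w_k^ig^i_{k,j'}$ has three contributions:

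- The increment $e_k^i$ contributes $-2\eta=-\gamma_H$.
- The node containing $j$ at each height $l>h$ contributes $-\delta\gamma_l$, since $j$ and $j'$ lie in the same half.
- If $h\ge1$, the node of height $h$ contributes $+\gamma_h$, since $j$ is in its left half and $j'$ in its right half. If $h=0$, the first term of $o^i_{k,j}$ contributes $+\gamma_0$.

These sum to zero, because $\delta\gamma_l=\gamma_{l-1}-\gamma_l$.

*Parts 2 and 3.* For $k\ge1$, Lemma 6 and (5) give
$$|o^i_{k,j}|\le6\eta w_k^i+0.576w_{k+1}^i\le0.6w_k^i,\qquad e_k^i\ge\big(1-\tfrac1{90}-4\eta n\big)w_k^i\ge0.98w_k^i.$$
Also $|o^i_{0,j}|\le0.6w_1^i$. Thus $S_{k,j}\ge0$ and $\|o_{k,j}\|_1\le0.6$ for all $k\ge0$. By (3),
$$\|e_k\|_1=1+2\eta(\bar Z_{k-1}-\bar Z_k)\le1.004,\qquad\sum_{k'=1}^k\|e_{k'}\|_1=k-2\eta\bar Z_k\le k+0.002.$$
Both parts now follow from (4).

*Part 4.* Let $h$ be the height of the smallest node containing $j$ and $j+1$. Higher nodes contribute equally to $o^i_{k,j}$ and $o^i_{k,j+1}$. At each lower height, $j$ lies in a right half and $j+1$ in a left half. Writing $p^+=w^+(c_l+q^+)$ at height $l$, Lemma 6 gives
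$$\frac{S^i_{k,j+1}-S^i_{k,j}}{w^i_{k+1}}\ge2r\Big[(h+1)2^h-\sum_{l=1}^{h-1}(l+1)2^l\Big]-2r\sum_{l=1}^h2^l-\frac{2\gamma_0}{1+\xi_k^i}.$$
The bracket equals $2^{h+1}$. The right side is therefore at least $4r-13\eta>0$. ∎

### A.3 Proof of Lemma 2

By (2) and (4),
$$\sum_j\langle g_{k,j},S_{k,j}-S_{k-1,j}\rangle\le\sum_ie_k^iZ_k^i+\sum_{i,I}w_k^i\langle\zeta^i_{k,I},\Delta^i_{k,I}\rangle+12\eta n.\tag{7}$$
Here the first terms of $o_{k,j}$ and $o_{k-1,j}$ together contribute at most $2\gamma_0n\le12\eta n$.

**The node terms.** Define
$$\Phi_k=\frac12\sum_{i,I}\kappa_hw_k^i|q^i_{k,I}|^2,$$
so that $\Phi_1=0$ and $\Phi_k\ge0$. Fix an item and a node, and write $\kappa=\kappa_h$. By (2),
$$\langle\zeta+\kappa q,\Delta\rangle=-\gamma_h\delta|\zeta+\kappa q|^2\le-2\kappa|\Delta|^2.\tag{8}$$
Equation (6) says $q^+=q+(\Delta-\xi\pi)/(1+\xi)$. Using $2\langle q,\pi\rangle-|q|^2=|\pi|^2-|c_h|^2$, we obtain
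$$\frac\kappa2\big((1+\xi)|q^+|^2-|q|^2\big)=\kappa\langle q,\Delta\rangle-\frac{\kappa\xi}2\big(|\pi|^2-|c_h|^2\big)+\frac{\kappa|\Delta-\xi\pi|^2}{2(1+\xi)}.$$
The last term is at most $2\kappa|\Delta|^2+2\kappa\xi^2|\pi|^2$.

Add $\langle\zeta,\Delta\rangle$ to both sides, apply (8), multiply by $w^i$, and sum over items and nodes. The terms containing $|c_h|^2$ vanish by (5), leaving
$$\sum_{i,I}w^i\langle\zeta^i_I,\Delta^i_I\rangle+\Phi_{k+1}-\Phi_k\le\sum_iw^i\beta^i\big(-\xi^i+4(\xi^i)^2\big).\tag{9}$$

**The change in weights.** Let
$$X^i=\eta(Z_k^i-\bar Z_k),\qquad\nu_k=\sum_iw^i(X^i)^2,\qquad W=\sum_iw^i\exp(-X^i).$$
Then $|X^i|\le0.002$, $1\le W\le1+\nu_k$, and $1+\xi^i=\exp(-X^i)/W$. The identity
$$\xi^i+X^i=\big(\exp(-X^i)-1+X^i\big)-\exp(-X^i)(1-1/W)$$
gives $\sum_iw^i|\xi^i+X^i|\le\nu_k+(W-1)\le2\nu_k$.

Moreover, $\sum_iw^i(\xi^i)^2$ is the variance of $\exp(-X)/W$ under $w$. It is thus at most $\sum_iw^i(\exp(-X^i)-1)^2\le2\nu_k$. By Lemma 6, the right side of (9) is at most
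$$\sum_iw^i\beta^iX^i+\frac{10\nu_k}{90\eta}=\eta\sum_iw^i(\beta^i-\bar\beta)Z^i+\frac{\nu_k}{9\eta}.\tag{10}$$

**The common increment.** Expanding (3) gives
$$\sum_ie^iZ^i=\bar Z_k-\eta\sum_iw^i(\beta^i-\bar\beta)Z^i+2\eta(\bar Z_{k-1}\bar Z_k-\bar Z_k^2)-\frac{2\nu_k}\eta.$$
The second term cancels the first term of (10). Since $2\bar Z_{k-1}\bar Z_k\le\bar Z_{k-1}^2+\bar Z_k^2$, the right side of (7) is at most
$$\bar Z_k-\frac{\nu_k}\eta+\eta(\bar Z_{k-1}^2-\bar Z_k^2)+\Phi_k-\Phi_{k+1}+12\eta n.\tag{11}$$
The two telescoping differences have nonpositive sums over $k\le K$.

Finally, for every item $i$,
$$\log(w^i_{k+1}/w^i_k)=-X^i-\log W\ge\eta(\bar Z_k-Z_k^i)-\nu_k.$$
Therefore
$$\sum_{k=1}^K\Big(\bar Z_k-\frac{\nu_k}\eta-Z_k^i\Big)\le\frac{\log(N+1)}\eta.$$
Average this inequality with weights $u^i$, where $u^0=1-\|u\|_1$, and combine it with (11). ∎

## B Proof of Lemma 3

**Feasibility.** During the first wait of a window, $y_t=x_t\in\mathcal C$. During a later wait, induction gives
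$$\underline y_k\le y_t\le\hat y_{k-1,n},\tag{12}$$
so again $y_t\in\mathcal C$. In every waiting round,
$$(x_{t+1}-\underline y_k)^+=\big((x_t-\underline y_k)^+-d_t\big)^+.$$
After $n\ge L$ rounds, Definition 1 makes this surplus zero. Hence $\hat y_{k,1}$ is feasible. The rest of the sweep is feasible by Lemma 1.

**Sweeps.** Write $\tilde f_t=f_t-\min_{\mathcal C}f_t$. Then $0\le\tilde f_t\le2$ and $\|\tilde f_t-\tilde f_{t'}\|_\infty\le2\|f_t-f_{t'}\|_\infty$. Let $u$ minimize the first loss in the window, so that $\tilde f_t(u)\le2v$ throughout the window.

Let $t(k,j)$ be the round in which $\hat y_{k,j}$ is played, and let $t(0,j)$ be the first round of the window. These times are deterministic. Put $\varepsilon_{k,j}=\tilde f_{t(k,j)}(\hat y_{k,j})$.

For $k\ge1$, $t=t(k,j)$ and $\hat g=\mathbb E[g_t\mid\mathcal F_t]$, convexity gives
$$\begin{aligned}
\langle\hat g,S_{k,j}-S_{k-1,j}-u\rangle
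&=(k+1)\langle\hat g,\hat y_{k,j}-\hat y_{k-1,j}\rangle+\langle\hat g,\hat y_{k,j}-u\rangle\\
&\ge(k+2)\tilde f_t(\hat y_{k,j})-(k+1)\tilde f_t(\hat y_{k-1,j})-\tilde f_t(u)\\
&\ge(k+2)\varepsilon_{k,j}-(k+1)\varepsilon_{k-1,j}-2(k+1)\|f_t-f_{t(k-1,j)}\|_\infty-2v.
\end{aligned}$$
By Lemma 1(1), the second argument of the inner product on the left is $\mathcal F_t$-measurable. We may therefore replace $\hat g$ by $g_{k,j}$ in expectation.

Sum over all positions and the first $k$ sweeps. Lemma 2 and $\varepsilon_{0,j}\le2$ show that every completed sweep satisfies
$$\sum_{j=1}^n\mathbb E\,\varepsilon_{k,j}\le\frac{4n+\log(N+1)/\eta}{k+2}+12\eta n+4nv.\tag{13}$$

**Waits.** Parts 2 and 3 of Lemma 1 give
$$\|\hat y_{k+1,1}-\hat y_{k,n}\|_1\le\frac4{k+3},\qquad\|\hat y_{k,n}-\hat y_{k,j}\|_1\le\frac3{k+2}.$$
By (12), the $j$-th waiting decision after sweep $k$ is within $\ell_1$-distance $7/(k+2)$ of $\hat y_{k,j}$. Its excess loss is thus at most $\varepsilon_{k,j}+7/(k+2)+2v$.

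The first wait and any unfinished sweep cost at most $4n$ together. There are at most $B/(2n)$ completed sweeps. Summing (13) and the waiting costs bounds the regret in the window by
$$4n+\Big(15n+\frac{2\log(N+1)}\eta\Big)\log(T+2)+12\eta B+5Bv.\qquad∎$$

## C Proofs for Section 5

### C.1 Proof of Lemma 4

Each item occurs in at most one odd link and at most one even link. Hence each of the two sums of links is convex and $1$-Lipschitz for $\|\cdot\|_1$, and its chosen subgradients lie in $[-1,1]^N$. Adding $\pm s$, taking the maximum and halving proves the claims about convexity, the Lipschitz constant and the oracle.

First links take values in $[0,a]$, so $\|f^{(b+1)}-f^{(b)}\|_\infty\le a/2\le1/K$. If $K=Q$, there is only one block. Otherwise the total variation is at most $(J-1)/K\le Q/K^2\le V$. This proves part 1.

If $y'\ge y$, then $2s(y')-2s(y)=2\|y'-y\|_1$. The difference between the two sums of links changes by at most this amount. This proves part 2.

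A maximum is at least the average, so
$$f^{(b)}\ge\frac14\sum_{j=1}^m\phi_{b,j}\ge0.$$
Stocking $a$ units of each item in chain $b$, and nothing else, makes $s$ and all links in $\mathcal L_b$ zero. Thus the minimum is zero. If $y^{b,m}\le\theta$, telescoping gives
$$\sum_{j=1}^m\phi_{b,j}(y)\ge a-y^{b,m}-m\theta\ge a/2-\theta\ge a/4.$$
Therefore $f^{(b)}(y)\ge1/(32m)\ge1/(96K)$. ∎

### C.2 Proof of Lemma 5

Fix the algorithm's random seed. We define simulated runs that depend on only an initial segment of the hidden items, and then compare them with the true run.

**Simulated runs.** In period $k$ of block $b$, the *auxiliary run* uses the oracle for the truncated set
$$\mathcal L'=\{\alpha\in\mathcal L_b:\alpha\le(b,2k)\}.$$
Through the end of this period, the run is determined by the hidden items with indices at most $(b,2k)$. Let $U_{b,2k}$ be the set of items whose level exceeds $\theta$ at some point in this period.

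The *probe* for this period starts from the auxiliary history at the beginning of the period. It answers every round of the period using the branch $F^{\rm odd}_{\mathcal L'}$, whether or not that branch is larger. The probe is determined by the hidden items with indices at most $(b,2k-1)$. Let $U_{b,2k-1}$ be the set of items whose level exceeds $\theta$ during the probe.

In both simulations, the decisions within the period are nondecreasing and lie in $\mathcal C$. Thus every set $U_\alpha$ has at most $1/\theta=4m^2$ elements.

**The good event.** Let $\mathcal E$ be the event that $i(\alpha')\notin U_\alpha$ whenever $U_\alpha$ is defined and $\alpha'>\alpha$. There are $M=Jm\le6Q$ hidden items, and $m\le3Q$. Conditional on the hidden items with indices at most $\alpha$, the set $U_\alpha$ is fixed and $i(\alpha')$ is uniform over at least $N-M$ items. A union bound gives
$$\Pr(\mathcal E^c)\le\frac{M^2}2\cdot\frac{4m^2}{N-M}\le\frac{648Q^4}{N-6Q}\le\frac12.$$

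**Agreement with the true run.** Assume $\mathcal E$, and consider an auxiliary decision $y$ in period $k$ of block $b$. Every omitted link $(b',j)\in\mathcal L_b\setminus\mathcal L'$ has $j\ge2$, and can be positive only if $y^{b',j-1}>\theta$. For every such link except $(b,2k+1)$, we have $(b',j-1)>(b,2k)$, so the link vanishes at $y$.

The exceptional link is odd. Hence the true and truncated even branches have the same value and chosen subgradient at $y$. The odd branches can differ only through $\phi_{b,2k+1}$.

Let $\tau$ be the first round of the period in which the auxiliary oracle selects the even branch, or the last round if there is none. Up to and including $\tau$, the auxiliary decisions coincide with those of the probe. Since $i(b,2k)\notin U_{b,2k-1}$, they satisfy $y^{b,2k}\le\theta$. Thus $\phi_{b,2k+1}$ also vanishes, and the true and truncated oracles agree through round $\tau$.

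If rounds remain, the even branch is strictly larger at round $\tau$ for both $\mathcal L_b$ and $\mathcal L'$. By Lemma 4(2), it stays strictly larger for the rest of the period. The two oracles therefore continue to agree.

By induction over rounds, the true run equals the auxiliary run on $\mathcal E$. The definition of $U_{b,2k}$ now gives the claim. ∎

### C.3 Proof of Proposition 1

**The term $L$.** Use the demands of Section 5. Draw $\sigma$ uniformly from $\{1,2\}$ and fix the loss
$$f(y)=\max\{1-y^1-y^2,\ (1-y^\sigma)/2\}.$$
Its minimum is zero. The oracle returns the gradient of the larger branch, choosing the first at ties.

While $2y^1+y^2\le1$ and $y^1+2y^2\le1$, the feedback does not depend on $\sigma$, and the loss is at least $1/3$. The first decision outside this region is therefore independent of $\sigma$. It stocks more than $1/3$ of one of the two items.

With probability at least $1/2$, the item other than $\sigma$ is stocked above $1/3$. In that case $y^\sigma\le2/3$ for the rest of the first period, and the loss is at least $1/6$. Each of the first $L$ rounds thus has expected loss at least $1/12$.

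**The statistical terms.** We use the block argument of Besbes et al. (2015). Let $d_t=\mathbf 1$ always. Divide the horizon into blocks of length
$$\ell=\min\{T,\lceil(T/V)^{2/3}\rceil\},$$
with $\ell=T$ if $V=0$, and set $\epsilon=1/(4\sqrt\ell)$. In each block, draw an independent uniform sign $\sigma$ and use the loss $\sigma\epsilon y^1$. Given the signs, the values $g_t^1\in\{-1,1\}$ are independent with mean $\sigma\epsilon$. All other coordinates are zero. The variation is zero if $\ell=T$, and otherwise at most $2\epsilon T/\ell\le V$.

The KL divergence between the two possible laws of one observation is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the laws of the history under the two signs of the current block have total variation distance at most $1/2$. Each round therefore has expected regret
$$\frac\epsilon2\big(\mathbb E_+[y_t^1]+1-\mathbb E_-[y_t^1]\big)\ge\frac\epsilon4.$$
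The total is at least $T/(16\sqrt\ell)=\Omega(\min\{T,\sqrt T+V^{1/3}T^{2/3}\})$. Taking the larger of the two lower bounds completes the proof. ∎
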